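# Projected SSOR at the Chebyshev Rate and the Iterative Solution of Separably Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a modification of projected SSOR for positive definite quadratic programs with separable convex constraints. Given a lower bound $\gamma$ for the eigenvalues of the SSOR preconditioned matrix, it converges from any starting point with the factor $(1-\sqrt\gamma)/(1+\sqrt\gamma)$ per symmetric sweep. This is the factor in the classical Chebyshev and conjugate gradient estimate for problems without constraints. When the blocks are coupled by a fixed scalar matrix, the same iteration with another splitting has exactly the least worst-case error among deterministic methods that sweep back and forth through projections onto convex sets of unrestricted dimension. We also treat semidefinite matrices and the proximal subproblems of linear programming.

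## 1 Introduction

In [12], Hager solves large linear programs (LPs) by placing an SSOR preconditioned conjugate gradient iteration [4, 11] inside the Dual Active Set Algorithm. Conjugate gradients are fast while the active set is fixed, but each change of that set produces a new linear system, and the convergence theorem in [12] gives no rate. This raises the question of whether the speed of accelerated SSOR can be retained while the active set is changing. We study this question for the problem

$$\min_x\ f(x)=\tfrac12x^{\mathsf T}Hx-h^{\mathsf T}x+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i).\tag{1.1}$$

Here $H$ is symmetric, $x_1,\dots,x_n$ are blocks of variables, and each $g_i$ is closed, proper, and convex. Bounds and other convex constraints on a block correspond to indicator functions.

Write $H=D+L+L^{\mathsf T}$, with $D$ block diagonal and $L$ strictly block lower triangular. For $0<\omega<2$, the SSOR preconditioner $M$ is defined by

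$$C=\omega^{-1}D+L,\qquad E=C+C^{\mathsf T}-H=(2\omega^{-1}-1)D,\qquad M=CE^{-1}C^{\mathsf T}.\tag{1.2}$$

If $H$ is positive definite, the eigenvalues of $M^{-1}H$ lie in an interval $[\gamma,1]$ with $\gamma>0$. When $g=0$, $j$ preconditioned conjugate gradient or Chebyshev steps multiply the error in the norm $\|x\|_H=(x^{\mathsf T}Hx)^{1/2}$ by at most $2q^j$, where

$$q=\frac{1-t}{1+t},\qquad t=\sqrt\gamma.\tag{1.3}$$

Each step uses a forward and a backward sweep. For the matrices studied by Axelsson [2] and Young [23], this gives $O(\kappa^{1/4})$ sweeps per digit of accuracy, where $\kappa$ is the condition number after diagonal scaling.

In this paper, we obtain the same factor $q$ for every $g$ in (1.1), with the leading constant $2$ replaced by $3/\sqrt\gamma$ (Theorem 2.1). The method is projected SSOR with one auxiliary vector. It needs the value of $\gamma$, but it is never restarted, and the estimate does not depend on how often the active set changes. For semidefinite $H$, a companion method converges at the rate $O(1/k^2)$ in the SSOR metric (Theorem 3.1).

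We also determine the best that sweeps can do. Suppose that the blocks are coupled by a given scalar positive definite matrix, and lie in convex sets of unrestricted dimension that are accessed by projection. The least worst-case error of a deterministic method making $k$ alternating sweeps is then given exactly by an angle associated with the matrix (Theorem 4.1). For a grid Laplacian with mesh width $1/\ell$, order $\sqrt\ell$ lexicographic sweeps per digit are necessary and sufficient in this model. Methods that project all blocks simultaneously need order $\ell$ rounds.

Earlier work on projected overrelaxation includes [7, 19], and preconditioned conjugate gradients are applied on faces of the feasible set in [14, 21]. The global rate in [8] is expressed through the unpreconditioned condition number. For the Axelsson–Young matrices, the estimates for accelerated gradient, Douglas–Rachford, and accelerated random coordinate methods [3, 9, 18, 20] give order $\kappa^{1/2}$ passes per digit. Cyclic methods are accelerated in [5, 17], with estimates in block diagonal metrics. The closest result is that of Li, Sun, and Toh [16], who accelerate in the SSOR metric when only the first block has a nonsmooth term. To our knowledge, the SSOR rate has not previously been obtained with constraints on every block. For scalar obstacle problems there are faster specialized methods [6, 10], which exploit graph or multilevel structure.

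Our energy identity was motivated by the Peaceman–Rachford contraction estimate [9] and the feedback view of algorithms in [15]. The correction step in Section 3 is related to the Gaussian back substitution of [13]. The lower bound adapts the chain constructions of [20, 22], and the optimal splitting comes from Arveson's distance formula [1].

## 2 Sweeps with a positive definite matrix

In this section $H$ is positive definite, $x^*$ is the solution of (1.1), and $p^*=h-Hx^*\in\partial g(x^*)$. Given $\gamma\in(0,1)$, define $t$ and $q$ by (1.3). We will use the relations

$$q(1+t)=1-t,\qquad 1-t-q=tq,\qquad (1-t)(1+q)=2q,\qquad q^{1/2}\le e^{-t}.\tag{2.1}$$

The starting point $x^0$ is arbitrary, and $R=\|x^0-x^*\|_H$.

**Accelerated Projected SSOR**

- **Initialization:** Set $u=x^0$ and $d=0$.
- **Sweep order:** Visit the blocks in the order $1,\dots,n$ in the first sweep, $n,\dots,1$ in the second, and so on. At block $i$, perform the next two steps using the current $u$ and $d$.
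- **Block solve:** Set $r_i=(Hu-h)_i$, $a_i=u_i+(1-t)d_i$, and
$$x_i=\arg\min_\xi\Big\{g_i(\xi)+r_i^{\mathsf T}\xi+\frac t{2\omega}\|\xi-a_i-q(1-\omega)d_i\|_{H_{ii}}^2\Big\}.$$
- **Block update:** Replace $u_i$ by $u_i+t(x_i-a_i+qd_i)$, and then replace $d_i$ by $x_i-a_i$.

For a scalar bound $x_i\ge0$, the block solve is

$$x_i=\max\Big\{0,\ a_i+q(1-\omega)d_i-\frac{\omega r_i}{tH_{ii}}\Big\}.$$

Thus a sweep makes one pass through $H$, as in ordinary SOR. A superscript $k$ denotes the value after $k$ sweeps.

**Theorem 2.1** *Assume that $H$ is positive definite, $0<\omega<2$, and $\gamma\in(0,1)$ is a lower bound for the eigenvalues of $M^{-1}H$. Then for every $k\ge1$,*

$$\|x^k-x^*\|_H\le\frac3{\sqrt\gamma}\,q^{k/2}R,\qquad f(x^k)-f(x^*)\le\frac5\gamma\,q^kR^2.\tag{2.2}$$

We derive this from a result for general splittings. Let $C$ be any block lower triangular matrix with symmetric positive definite diagonal blocks. Set $C_k=C$ for even $k$ and $C_k=C^{\mathsf T}$ for odd $k$. Starting from $a^0=x^0$ and $d^0=0$, consider the iteration

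$$\begin{gathered}p^{k+1}+tC_kd^{k+1}-tqC_k^{\mathsf T}d^k+H(a^k-qd^k)=h,\qquad p^{k+1}\in\partial g(x^{k+1}),\\ d^{k+1}=x^{k+1}-a^k,\qquad a^{k+1}=x^{k+1}-qd^k.\end{gathered}\tag{2.3}$$

Since $C_k$ is triangular, $x^{k+1}$ is determined one block at a time by strongly convex minimizations. Put $N_k=\gamma C_k-H$.

**Theorem 2.2** *Assume that $H$ is positive definite, $\gamma\in(0,1)$, and*

$$|v^{\mathsf T}(\gamma C-H)w|\le\sqrt{1-\gamma}\,\|v\|_H\|w\|_H\quad\text{for all }v,w.\tag{2.4}$$

*Then for $k\ge1$, the iterates (2.3) satisfy (2.2) and*

$$\|p^k-p^*\|_{H^{-1}}\le\frac6{\sqrt\gamma}\,q^{k/2}R.\tag{2.5}$$

*Moreover, the corrected point $\hat x^k=a^k+(1+t)^{-1}H^{-1}N_k^{\mathsf T}d^k$ satisfies*

$$\|\hat x^k-x^*\|_H\le q^{k/2}R.\tag{2.6}$$

The corrected point requires one linear solve and need not be feasible. It is not used in the iteration.

**Proof of Theorems 2.1 and 2.2** There are six steps. The first two reduce Theorem 2.1 to Theorem 2.2.

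I. *Matrix form of the algorithm*:
Let $C$ be given by (1.2), and put $a^k=u^k+(1-t)d^k$. The block update gives $d^{k+1}=x^{k+1}-a^k$ and, by (2.1),

$$u^k=(a^k-qd^k)-tqd^k,\qquad u^{k+1}=(a^k-qd^k)+td^{k+1}.$$

Hence $a^{k+1}=x^{k+1}-qd^k$. The residuals computed in a forward sweep form the vector

$$r=Lu^{k+1}+(D+L^{\mathsf T})u^k-h=H(a^k-qd^k)-h+tLd^{k+1}-tq(D+L^{\mathsf T})d^k.$$

The optimality conditions for the block solves are

$$p^{k+1}+r+\frac t\omega D\big(d^{k+1}-q(1-\omega)d^k\big)=0,\qquad p^{k+1}\in\partial g(x^{k+1}).$$

Substituting for $r$ gives (2.3). In a backward sweep, $L$ and $L^{\mathsf T}$ are interchanged.

II. *The splitting inequality for SSOR*:
The inequalities $\gamma M\preceq H$ and $\gamma C^{\mathsf T}H^{-1}C\preceq E$ are equivalent, since each says that $\gamma\|H^{-1/2}CE^{-1/2}\|^2\le1$. Also,

$$(\gamma C-H)^{\mathsf T}H^{-1}(\gamma C-H)=(1-\gamma)H+\gamma(\gamma C^{\mathsf T}H^{-1}C-E).$$

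Therefore (2.4) holds if and only if $\gamma M\preceq H$. From here on, we use only (2.3) and (2.4).

III. *An energy identity*:
Define the quadratic form

$$\Phi_k(e,d)=(1+t)\|e\|_H^2+(1-t)\|d\|_H^2+2d^{\mathsf T}N_ke.$$

It is nonnegative by (2.4), because $(1+t)(1-t)=1-\gamma$. Let $V_k=\Phi_k(a^k-x^*,d^k)$. Fix $k$ and abbreviate

$$N=N_k,\quad e=a^k-x^*,\quad d=d^k,\quad d'=d^{k+1},\quad w=x^{k+1}-x^*=e+d'.$$

Subtract $p^*+Hx^*=h$ from (2.3), multiply by $t$, and use $t^2C_k=H+N$ to obtain

$$t(p^*-p^{k+1})=H\big(d'+te-(1-t)d\big)+Nd'-qN^{\mathsf T}d.\tag{2.7}$$

We have $a^{k+1}-x^*=w-qd$ and $N_{k+1}=N^{\mathsf T}$. The terms of $V_{k+1}-qV_k$ that contain $N$ are therefore

$$2(w-qd)^{\mathsf T}Nd'-2qd^{\mathsf T}Ne=2w^{\mathsf T}(Nd'-qN^{\mathsf T}d).$$

In the remaining terms, the multiples of $\|d\|_H^2$ cancel, leaving

$$(1+t)\|w\|_H^2-2(1-t)w^{\mathsf T}Hd+(1-t)\big(\|d'\|_H^2-\|e\|_H^2\big).$$

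Since $\|d'\|_H^2-\|e\|_H^2=w^{\mathsf T}H(d'-e)$, this equals $2w^{\mathsf T}H(d'+te-(1-t)d)$. Comparison with (2.7) yields

$$V_{k+1}=qV_k-2t\,(x^{k+1}-x^*)^{\mathsf T}(p^{k+1}-p^*).\tag{2.8}$$

The last inner product is nonnegative because $\partial g$ is monotone. Consequently,

$$0\le V_k\le q^kV_0=(1+t)q^kR^2.\tag{2.9}$$

IV. *Error in the corrected point*:
By (2.4), $\|N^{\mathsf T}d\|_{H^{-1}}^2\le(1-t^2)\|d\|_H^2$. Thus

$$(1+t)\|\hat x^k-x^*\|_H^2=(1+t)\|e\|_H^2+2d^{\mathsf T}Ne+\frac{\|N^{\mathsf T}d\|_{H^{-1}}^2}{1+t}\le V_k,$$

and (2.6) follows from (2.9).

V. *Error in the iterate*:
Substituting $d'=w-e$ in (2.7) gives

$$t(p^*-p^{k+1})=(H+N)w-z,\qquad z=(1-t)H(e+d)+Ne+qN^{\mathsf T}d.\tag{2.10}$$

For any $v$, the number $v^{\mathsf T}z$ is the value of the symmetric bilinear form of $\Phi_k$ at the pairs $(e,d)$ and $(qv,v)$. By (2.1), $\Phi_k(qv,v)=2q\,v^{\mathsf T}(H+N)v$. The Cauchy–Schwarz inequality for $\Phi_k$ implies that

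$$(v^{\mathsf T}z)^2\le2qV_k\;v^{\mathsf T}(H+N)v.\tag{2.11}$$

Let $Z=w^{\mathsf T}(H+N)w$. By (2.4),

$$Z\ge(1-\sqrt{1-\gamma})\|w\|_H^2\ge\frac\gamma2\|w\|_H^2.$$

By (2.10) and monotonicity, $Z\le w^{\mathsf T}z$, so (2.11) gives $Z\le2qV_k$. Together with (2.9), these inequalities show that

$$\|w\|_H^2\le8q^{k+1}R^2/\gamma.\tag{2.12}$$

This proves the first estimate in (2.2).

VI. *Errors in the cost and the multiplier*:
Since $g(x^{k+1})-g(x^*)\le w^{\mathsf T}p^{k+1}$, we have

$$f(x^{k+1})-f(x^*)\le\tfrac12\|w\|_H^2+w^{\mathsf T}(p^{k+1}-p^*).$$

The last term is at most $q^{k+1}R^2/t$ by (2.8) and (2.9). With (2.12), this gives the second estimate in (2.2).

Finally, $v^{\mathsf T}(H+N)v\le2\|v\|_H^2$, so (2.11) gives $\|z\|_{H^{-1}}^2\le4qV_k$. Also,

$$\|(H+N)w\|_{H^{-1}}^2=\|w\|_H^2+2w^{\mathsf T}Nw+\|Nw\|_{H^{-1}}^2\le2Z\le4qV_k.$$

By (2.10), $t\|p^{k+1}-p^*\|_{H^{-1}}\le4\sqrt{qV_k}\le4\sqrt2\,q^{(k+1)/2}R$, which proves (2.5). □

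Inequality (2.4) is inherited by principal block submatrices. By Step II, the full matrix therefore has the worst SSOR eigenvalue bound among all faces of a bound constrained problem. In this sense, Theorem 2.1 solves the whole problem at the rate that (1.3) guarantees for its worst face.

## 3 Sweeps with a semidefinite matrix

We now allow $H$ to be singular and the smooth term to be nonquadratic. Let $f=\phi+g$, with $g$ as in (1.1), where $\phi$ is convex and differentiable and

$$\phi(x)\le\phi(y)+\nabla\phi(y)^{\mathsf T}(x-y)+\tfrac12(x-y)^{\mathsf T}H(x-y)\quad\text{for all }x,y.\tag{3.1}$$

The matrices $C$, $E$, and $M$ are those in (1.2). In the following method, only the forward sweep involves $g$.

**Accelerated Projected SSOR (semidefinite version)**

- **Initialization:** Set $z^0=x^0$. Repeat the remaining steps for $k=0,1,\dots$.
- **Extrapolation:** Set $\theta_k=2/(k+2)$ and $y^k=(1-\theta_k)x^k+\theta_kz^k$.
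- **Forward sweep:** Solve $0\in\nabla\phi(y^k)+C(x^{k+1}-y^k)+\partial g(x^{k+1})$.
- **Backward sweep:** Solve $C^{\mathsf T}v^k=E(x^{k+1}-y^k)$, and set $z^{k+1}=z^k+v^k/\theta_k$.

**Theorem 3.1** *Assume that (3.1) holds, $H$ is positive semidefinite with positive definite diagonal blocks, and $0<\omega<2$. If $x^*$ minimizes $f$, then for $k\ge1$,*

$$f(x^k)-f(x^*)\le\frac{2\|x^0-x^*\|_M^2}{(k+1)^2}.$$

**Proof** We first show that the two sweeps satisfy the inequality of a proximal gradient step in the metric $M$. The usual acceleration argument [3, 20] then applies.

I. *The inequality for one iteration*:
Write $x=x^{k+1}$, $y=y^k$, $v=v^k$, and $d=x-y$. For any $u$, the forward sweep and the convexity of $\phi$ give

$$g(x)-g(u)\le(\nabla\phi(y)+Cd)^{\mathsf T}(u-x),\qquad\phi(y)-\phi(u)\le\nabla\phi(y)^{\mathsf T}(y-u).$$

Adding these to (3.1), we obtain

$$f(x)-f(u)\le(Cd)^{\mathsf T}(u-x)+\tfrac12d^{\mathsf T}Hd=(Cd)^{\mathsf T}(u-y)-\tfrac12d^{\mathsf T}Ed.$$

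The backward sweep gives $Mv=Cd$ and $\|v\|_M^2=d^{\mathsf T}Ed$. Hence

$$f(x)-f(u)\le\tfrac12\|u-y\|_M^2-\tfrac12\|u-y-v\|_M^2.\tag{3.2}$$

II. *Summation*:
Let $\Delta_k=f(x^k)-f(x^*)$, and take $u=(1-\theta_k)x^k+\theta_kx^*$ in (3.2). Using convexity and dividing by $\theta_k^2$, we get

$$\frac{(k+2)^2}4\Delta_{k+1}\le\frac{k(k+2)}4\Delta_k+\tfrac12\|z^k-x^*\|_M^2-\tfrac12\|z^{k+1}-x^*\|_M^2,$$

where the term with $\Delta_k$ is absent for $k=0$. Since $k(k+2)\le(k+1)^2$, summation over $k$ completes the proof. □

## 4 Optimal sweeps

Let $G$ be a symmetric positive definite $n$ by $n$ matrix that is not diagonal. We consider (1.1) with $x_i\in\mathbf R^s$ and $H=G\otimes I_s$, so that

$$x^{\mathsf T}Hx=\sum_{i,j}G_{ij}\,x_i^{\mathsf T}x_j.$$

Each $g_i$ is the indicator of a nonempty closed convex set $X_i\subset\mathbf R^s$.

A *$k$-sweep method* is given $G$, $h$, and $x^0$. It learns about $X_i$ only by requesting the Euclidean projection onto $X_i$ of a point of its choice. The requests are made in $k$ sweeps, alternately in the orders $1,\dots,n$ and $n,\dots,1$, and each may depend on all earlier answers. The method then outputs a point, which need not be feasible. All other computation is free, including the solution of linear systems.

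For a partition of $\{1,\dots,n\}$ into two nonempty sets, define its *cosine* to be the maximum of $u^{\mathsf T}Gv/(\|u\|_G\|v\|_G)$ over nonzero $u$ supported in one set and nonzero $v$ supported in the other. Let $\chi_*\in(0,1)$ be the largest cosine among the $n-1$ partitions $\{1,\dots,j\}$, $\{j+1,\dots,n\}$, and put

$$\gamma_*=1-\chi_*^2,\qquad q_*=\frac{1-\sqrt{\gamma_*}}{1+\sqrt{\gamma_*}}.$$

**Theorem 4.1** *For every such $G$ and every $k\ge1$, the following hold.*

*(a) There is a lower triangular matrix $C_*$, depending only on $G$, such that (2.3) with $C=C_*\otimes I_s$ and $\gamma=\gamma_*$ is a $k$-sweep method satisfying $\|\hat x^k-x^*\|_H\le q_*^{k/2}\|x^0-x^*\|_H$ for all $s$, $h$, $x^0$, and $X_i$.*

*(b) Let $s\ge(n+1)(k+1)$ and $h=x^0=0$. For every deterministic $k$-sweep method, there are affine sets $X_i$ for which $\|x^0-x^*\|_H=1$ and the output $\hat x$ satisfies $\|\hat x-x^*\|_H\ge q_*^{k/2}$.*

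Part (b) follows from a lemma that we use again in Section 6. Subscripts on $I_j$ and $u_j$ are read modulo 2.

**Lemma 4.2** *Let $I_0,I_1$ be a partition with cosine $\chi>0$. Put $t=\sqrt{1-\chi^2}$, $q=(1-t)/(1+t)$, and $h=0$. Suppose that at most $T$ projections are requested in consecutive, possibly empty, phases $r=-1,0,\dots,k-1$, where $k\ge1$ and phase $r$ involves only indices in $I_r$. If $s\ge T+n+k+1$, the requests can be answered as they arrive, without knowledge of $k$, so that the following holds. For any output $\hat x$, there are affine sets $X_i$ consistent with the answers for which $\|x^*\|_H=1$ and $\|\hat x-x^*\|_H\ge q^{k/2}$.*

**Proof** We describe the sets in terms of orthonormal vectors $e_1,\dots,e_{k+1}\in\mathbf R^s$, which are chosen in the last step.

I. *The sets*:
Choose $u_0,u_1\in\mathbf R^n$, supported in $I_0,I_1$, with $\|u_0\|_G^2=\|u_1\|_G^2=1/t$ and $u_0^{\mathsf T}Gu_1=-\chi/t$. Since this pair is extremal in the definition of $\chi$, the Lagrange conditions give

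$$(Gu_{j+1})_i=-\chi\,(Gu_j)_i\quad\text{for }i\in I_j.\tag{4.1}$$

Define the normals

$$w_0=e_1,\qquad w_j=e_{j+1}-e_j\ \ (1\le j<k),\qquad w_k=e_{k+1}-\sqrt t\,e_k,\qquad w_{k+1}=e_{k+1}.$$

The set $X_i$ has one equation for each $j\in\{0,\dots,k+1\}$ with $i\in I_j$. This equation is $w_0^{\mathsf T}\xi=(u_0)_i$ if $j=0$, and $w_j^{\mathsf T}\xi=0$ otherwise. The normals of each $X_i$ are mutually orthogonal.

II. *The solution*:
Let $\rho=\sqrt q$, so that $\chi\rho=1-t$ and $\chi/\rho=1+t$. Define

$$z_j=\rho^{j-1}u_{j-1}+\rho^ju_j\ \ (1\le j\le k),\qquad z_{k+1}=\sqrt t\,\rho^ku_k,\qquad x_i^*=\sum_{j=1}^{k+1}(z_j)_i\,e_j.$$

Substitution shows that $x_i^*\in X_i$. By (4.1), for $1\le j\le k$,

$$(Gz_j)_i=\begin{cases}t\rho^{j-1}(Gu_{j-1})_i,&i\in I_{j-1},\\-t\rho^j(Gu_j)_i,&i\in I_j.\end{cases}\tag{4.2}$$

Block $i$ of the gradient at $x^*$ is $\sum_j(Gz_j)_ie_j$. If $i\in I_j$ and $1\le j\le k$, then (4.2) and the definition of $z_{k+1}$ show that terms $j$ and $j+1$ of this sum add to a multiple of $w_j$. An unpaired first or last term is a multiple of $w_0$ or $w_{k+1}$, which is then a normal of $X_i$. Hence the gradient is normal to the feasible set, and $x^*$ is the solution.

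By (4.2), $\|z_j\|_G^2=q^{j-1}-q^j$ for $j\le k$, while $\|z_{k+1}\|_G^2=q^k$. Thus $\|x^*\|_H^2=\sum_j\|z_j\|_G^2=1$.

III. *The answers*:
At the start of phase $r\ge0$, choose $e_{r+1}$ orthogonal to $e_1,\dots,e_r$ and to all points submitted so far. After the output is known, choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k$, to all submitted points, and to the $n$ blocks of $\hat x$. The bound on $s$ permits these choices.

A point submitted in phase $r$ is orthogonal to $e_j$ for $j\ge r+2$, so it satisfies all equations with $j\ge r+2$. Its projection is therefore determined by the equations with $j\le r$. These involve only vectors already chosen and do not depend on $k$, so the correct answer can be given at once.

Finally, the blocks of $\hat x$ have no component along $e_{k+1}$. Hence $\|\hat x-x^*\|_H\ge\|z_{k+1}\|_G=q^{k/2}$. □

**Proof of Theorem 4.1** For (b), let $I_1=\{1,\dots,j\}$ and $I_0=\{j+1,\dots,n\}$ have cosine $\chi_*$. The $nk$ requests of a $k$-sweep method fall into phases $-1,\dots,k-1$, and Lemma 4.2 applies.

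For (a), we use the matrix case of Arveson's formula [1]: for an $n$ by $n$ matrix $Y$, the minimum of the spectral norm $\|Y-Z\|$ over lower triangular $Z$ is the largest spectral norm of a submatrix of $Y$ with rows $1,\dots,j$ and columns $j+1,\dots,n$. If $Y$ is real, taking real parts gives a real minimizer.

Factor $G=PP^{\mathsf T}=Q^{\mathsf T}Q$ with $P$ and $Q$ lower triangular, and set $Y=P^{-1}GQ^{-1}$. Then

$$u^{\mathsf T}Gv=(P^{\mathsf T}u)^{\mathsf T}Y(Qv),\qquad\|P^{\mathsf T}u\|=\|u\|_G,\qquad\|Qv\|=\|v\|_G.$$

The matrix $P^{\mathsf T}$ maps the span of the first $j$ coordinates onto itself, and $Q$ does the same for the last $n-j$. The norms in Arveson's formula are therefore the cosines that define $\chi_*$.

Choose a lower triangular $Z$ with $\|Y-Z\|=\chi_*$, and put $C_*=PZQ/\gamma_*$. Then $\gamma_*C_*-G=P(Z-Y)Q$, which gives (2.4) for $G$ and $C_*$, and hence for their Kronecker products with $I_s$. Taking $v=w$ in (2.4) shows that $C_*$ has a positive diagonal. Each block solve in (2.3) is thus one Euclidean projection, and (2.6) proves (a). □

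The matrix $C_*$ may be dense. The next example shows that SSOR itself can be asymptotically optimal, and that conjugate gradient estimates based on eigenvalue clustering do not carry over to constrained problems.

Let $0<\alpha<1$, let $n=2j$, and take $G=\operatorname{tridiag}(-\alpha,1+\alpha^2,-\alpha)$ and $\omega=1+\alpha^2$. The matrix $C$ in (1.2), formed from $G$, is bidiagonal with entries $1$ and $-\alpha$. Moreover, $M=CC^{\mathsf T}/(1-\alpha^2)$, and the only nonzero entry of $G-CC^{\mathsf T}$ is $\alpha^2$ in position $(1,1)$. Hence $M^{-1}G$ has two distinct eigenvalues, the smaller being $\gamma=1-\alpha^2$. Without constraints, preconditioned conjugate gradients terminate in two steps.

On the other hand, the vectors $(\alpha^{j-1},\dots,\alpha,1,0,\dots,0)$ and $(0,\dots,0,1,\alpha,\dots,\alpha^{j-1})$ show that $\chi_*\ge\alpha/(1+\alpha^n)$. As $n\to\infty$, the lower bound in Theorem 4.1 therefore tends to the SSOR bound (2.6).

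## 5 LPs and proximal subproblems

For the LP of minimizing $c^{\mathsf T}x$ subject to $Ax=b$ and $x\ge0$, where $A$ is $m$ by $n$, the subproblem in [12] is

$$\max_\lambda\ \min_{x\ge0}\ \frac\epsilon2\|x-y\|^2-\frac\delta2\|\lambda-\mu\|^2+c^{\mathsf T}x+\lambda^{\mathsf T}(b-Ax).\tag{5.1}$$

Here $\delta,\epsilon>0$, and $y$ and $\mu$ are given. Let $\sigma=\delta\epsilon$. For fixed $x$, the maximizing multiplier is $\lambda(x)=\mu+(b-Ax)/\delta$. After eliminating $\lambda$ and multiplying by $\delta$, we obtain (1.1) with the constraints $x\ge0$ and

$$H=A^{\mathsf T}A+\sigma I,\qquad h=A^{\mathsf T}(b+\delta\mu)+\sigma y-\delta c.$$

The saddle point of (5.1) is $(\lambda^*,x^*)$, where $\lambda^*=\lambda(x^*)$. Let $\eta$ be the smallest nonzero number among $\sqrt\sigma\,x_i^*$ and $|p_i^*|/\sqrt{H_{ii}}$ for $1\le i\le n$, with $\eta=\infty$ if there is none.

**Corollary 5.1** *Apply Accelerated Projected SSOR to this problem, with scalar blocks and with $\omega$ and $\gamma$ as in Theorem 2.1. A sweep takes $O(\operatorname{nnz}(A)+n)$ arithmetic operations and $O(m+n)$ storage beyond access to the columns of $A$. For $k\ge1$,*

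$$\|\lambda(x^k)-\lambda^*\|\le\frac{3R}{\delta\sqrt\gamma}\,q^{k/2}.$$

*If $6q^{k/2}R<\eta\sqrt\gamma$ and $F=\{i:x_i^k>0\}$, then $\lambda^*$ is the solution of*

$$(A_FA_F^{\mathsf T}+\sigma I)\lambda=\sigma\mu+A_Fc_F+\epsilon(b-A_Fy_F).\tag{5.2}$$

**Proof** If $Au$ is stored, then computing $r_i$ and updating $Au$ require only column $i$ of $A$. The error bound follows from (2.2) and $\|Av\|\le\|v\|_H$.

By (2.2) and (2.5), the condition on $k$ implies that $\sqrt\sigma\,|x_i^k-x_i^*|<\eta$ and $|p_i^k-p_i^*|/\sqrt{H_{ii}}<\eta$. Thus $x_i^*>0$ implies $i\in F$. Likewise, $p_i^*<0$ implies $p_i^k<0$, and hence $i\notin F$. Therefore $x^*$ vanishes outside $F$ and $p_F^*=0$.

Since $p^*=\delta(A^{\mathsf T}\lambda^*-c-\epsilon(x^*-y))$, we have $x_F^*=y_F+(A_F^{\mathsf T}\lambda^*-c_F)/\epsilon$. Inserting this in $\delta(\lambda^*-\mu)=b-A_Fx_F^*$ gives (5.2). □

Equation (5.2) is the system treated in every subiteration of [12]. Here one such system gives the exact solution of (5.1), without strict complementarity.

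Our sweeps run over the columns of $A$, whereas SSOR for (5.2) runs over rows, so the two preconditioners differ. When $n>m$, the matrix $H$ has the eigenvalue $\sigma$, and the linear rate deteriorates as $\sigma\to0$. Theorem 3.1 still applies, and it involves no lower eigenvalue bound.

## 6 Model problems

Combining Theorem 2.1 with the classical eigenvalue estimate [2, 23] gives a fourth-root bound for constrained problems. We include the short proof of that estimate.

**Corollary 6.1** *Assume that $H$ is positive definite, $\|D^{-1/2}LD^{-1/2}\|\le1/2$, and $H\succeq\beta D$ with $\beta>0$. Then Theorem 2.1 applies with*

$$\omega=\frac2{1+\sqrt{2\beta}},\qquad\frac1\gamma=\frac12+\frac1{\sqrt{2\beta}}.$$

*In particular, for every $g$ in (1.1) and $0<\tau\le1/2$, we have $\|x^k-x^*\|_H\le\tau R$ after $O(\beta^{-1/4}\log(1/(\beta\tau)))$ sweeps.*

**Proof** By scaling, we may take $D=I$. Let $\zeta=\omega^{-1}-1/2=\sqrt{\beta/2}$, so that $E=2\zeta I$. Then

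$$CC^{\mathsf T}=\omega^{-2}I+\omega^{-1}(H-I)+LL^{\mathsf T}\preceq\zeta^2I+(\zeta+\tfrac12)H\preceq(1+\zeta)H.$$

Dividing by $2\zeta$ gives $M\preceq H/\gamma$. The count of sweeps follows from (2.1) and (2.2). □

Now let $G$ be the standard Dirichlet difference Laplacian on $\{1,\dots,\ell-1\}^\nu$ in lexicographic order, where $\ell\ge4$ is even, and place a convex constraint set at each node. Corollary 6.1 applies with $\beta=1-\cos(\pi/\ell)$. It gives $\gamma\ge2/(\ell+1)$, and $\gamma\sim\pi/\ell$ as $\ell\to\infty$.

To compare this with $\gamma_*$, let $v$ be the lowest eigenvector of $G$, a product of sines. Split it as $v=v'+v''$, where $v'$ is supported on the first $\ell/2$ layers. Let $W$ be the sum of squares of $v$ on the last of these layers. Then $\|v\|_G^2\le\nu\pi^2W/(2\ell)$, while the edges crossing the cut give $\|v'\|_G^2\ge W$. Since

$$\|v\|_G^2\ge\|v'\|_G^2-2\chi_*\|v'\|_G\|v''\|_G+\|v''\|_G^2\ge\gamma_*\|v'\|_G^2,$$

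we obtain $\gamma_*\le\nu\pi^2/(2\ell)$. As $\ell\to\infty$, the number of sweeps per digit for SSOR is thus within a factor $\sqrt{\nu\pi/2}$ of the optimum in Theorem 4.1.

Next consider a deterministic method that requests all $n$ projections simultaneously in each round. Examples are accelerated projected gradients and Douglas–Rachford splitting with exact linear solves. For any partition, the requests in $k$ rounds can be arranged into the phases $-1,\dots,k-1$ of Lemma 4.2. The red-black partition has cosine $\cos(\pi/\ell)$, so the lemma applies with $t=\sin(\pi/\ell)$. Such a method needs order $\ell$ rounds per digit in the worst case.

Table 1 evaluates $2\ln10/\ln(1/q)$ for these three bounds. The entries come from the formulas, not from experiments.

**Table 1** Asymptotic worst-case passes per decimal digit on a two-dimensional grid, for sets of unrestricted dimension

| $\ell$ | Accelerated Projected SSOR (at most) | Lexicographic sweeps (at least) | Simultaneous projections (at least) |
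|---|---|---|---|
| 100 | 13.0 | 7.0 | 73.2 |
| 1,000 | 41.1 | 23.1 | 732.9 |
| 10,000 | 130.0 | 73.2 | 7,329.3 |

These lower bounds concern a prescribed order of access. In one dimension, where the problem is to pass an elastic string through $n$ convex sets, that restriction can be removed.

**Theorem 6.2** *In the setting of Section 4, let $G=\operatorname{tridiag}(-1,2,-1)$, where $n\ge24$ is divisible by 4, and let $0<\tau<1$. An error at most $\tau R$ can be guaranteed with $n\lceil\sqrt{(n+2)/2}\,\ln(1/\tau)\rceil$ projections. Any deterministic method that guarantees this error for all $s$ with $T$ projections, requested in any adaptive order, has*

$$T\ge\frac{n^{3/2}}{14}\ln\frac1\tau-\frac n4.$$

**Proof** The upper bound follows from (2.1), (2.6), and Corollary 6.1. Here $\sqrt{2\beta}=2\sin(\pi/(2n+2))\ge2/(n+1)$, so $\gamma\ge2/(n+2)$.

For the lower bound, take $h=x^0=0$. For each of the $n/2$ indices $j$ with $n/4\le j<3n/4$, reserve a separate group of $2T+4$ coordinates in $\mathbf R^s$. In group $j$, constrain only blocks $j$ and $j+1$. Both the problem and the projections separate over the groups. Minimizing over the unconstrained blocks in group $j$ leaves the matrix

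$$G_j=\begin{pmatrix}1+1/j&-1\\-1&1+1/(n-j)\end{pmatrix},\qquad\text{for which}\quad t_j^2=1-\chi_j^2=\frac{n+1}{(j+1)(n-j+1)}\le\frac6n.$$

Since $t_j\le1/2$, we have $q_j=(1-t_j)/(1+t_j)\ge e^{-8t_j/3}\ge e^{-7/\sqrt n}$.

Answer the requests in group $j$ by Lemma 4.2 applied to $G_j$. If $k_j$ requests go to blocks $j$ and $j+1$, the lemma applies with $k=k_j+1$. The $G$-norm dominates the $G_j$-norm of these two blocks. Hence group $j$ contributes $1$ to $R^2$ and at least $q_j^{k_j+1}$ to the squared error. As $\sum_jk_j\le2T$, Jensen's inequality gives

$$\tau^2\ge\frac2n\sum_je^{-7(k_j+1)/\sqrt n}\ge e^{-7(4T/n+1)/\sqrt n}.$$

Solving for $T$ completes the proof. □

## References

[1] W. Arveson, *Interpolation problems in nest algebras*, Journal of Functional Analysis, **20** (1975), pp. 208–233.

[2] O. Axelsson, *A generalized SSOR method*, BIT, **12** (1972), pp. 443–467.

[3] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM Journal on Imaging Sciences, **2** (2009), pp. 183–202.

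[4] Å. Björck and T. Elfving, *Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations*, BIT, **19** (1979), pp. 145–163.

[5] A. Chambolle and T. Pock, *A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions*, SMAI Journal of Computational Mathematics, **1** (2015), pp. 29–54.

[6] L. Chen, R. Peng, and D. Wang, *2-norm flow diffusion in near-linear time*, IEEE Symposium on Foundations of Computer Science, 2021.

[7] C. W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM Journal on Control, **9** (1971), pp. 385–392.

[8] Z. Dostál and J. Schöberl, *Minimizing quadratic functions subject to bound constraints with the rate of convergence and finite termination*, Computational Optimization and Applications, **30** (2005), pp. 23–43.

[9] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas-Rachford splitting and ADMM*, IEEE Transactions on Automatic Control, **62** (2017), pp. 532–544.

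[10] C. Gräser and R. Kornhuber, *Multigrid methods for obstacle problems*, Journal of Computational Mathematics, **27** (2009), pp. 1–44.

[11] W. W. Hager, *Iterative methods for nearly singular linear systems*, SIAM Journal on Scientific Computing, **22** (2000), pp. 747–766.

[12] W. W. Hager, *The dual active set algorithm and the iterative solution of linear programs*, Fields Institute Communications, **37** (2003).

[13] B. He, M. Tao, and X. Yuan, *Alternating direction method with Gaussian back substitution for separable convex programming*, SIAM Journal on Optimization, **22** (2012), pp. 313–340.

[14] J. Kružík and D. Horák, *Accelerating MPGP-type methods through preconditioning*, arXiv:2507.00617, 2025.

[15] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM Journal on Optimization, **26** (2016), pp. 57–95.

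[16] X. Li, D. Sun, and K.-C. Toh, *A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications*, Mathematical Programming, **175** (2019), pp. 395–418.

[17] C. Y. Lin, C. Song, and J. Diakonikolas, *Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization*, International Conference on Machine Learning, 2023.

[18] Q. Lin, Z. Lu, and L. Xiao, *An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization*, SIAM Journal on Optimization, **25** (2015), pp. 2244–2273.

[19] O. L. Mangasarian, *Iterative solution of linear programs*, SIAM Journal on Numerical Analysis, **18** (1981), pp. 606–614.

[20] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[21] D. P. O'Leary, *A generalized conjugate gradient algorithm for solving a class of quadratic programming problems*, Linear Algebra and its Applications, **34** (1980), pp. 371–399.

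[22] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, **29** (2016).

[23] D. M. Young, *On the accelerated SSOR method for solving large linear systems*, Advances in Mathematics, **23** (1977), pp. 215–271.
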